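# Unlabeled Data can Speed up Nearest Neighbor Prediction Quadratically

Claude

*Autonomous unpublished manuscript*

## Abstract

Urner, Ben-David and Shalev-Shwartz (2011) proposed using semi-supervised learning (SSL) to obtain faster classifiers. Their guarantees are relative to a given class of fast classifiers, which may contain no accurate member. We prove a speed-up that needs no such class. Consider any task in $[0,1]^d$ whose margin is a constant fraction of the cube's diameter, and which the nearest neighbor rule learns from about $\alpha$ labels under every marginal. We show that $\tilde O(\sqrt{d\log\alpha})$ random coordinates determine the label with high probability, and that unlabeled data suffice to learn how. No gap between within-class and between-class distances is required. Under the cluster assumption, polynomially many unlabeled examples are enough. In contrast, already for two clusters, any learner with $n<d/2$ examples must in the worst case output a predictor that reads $d-n-1$ coordinates. With polynomially many examples, $\sqrt d$ is optimal up to logarithmic factors.

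## 1. Introduction

Labels are often the scarce resource in learning, while unlabeled examples are cheap. On well clustered data the nearest neighbor rule (NN) needs very few labels. It is slow, however, because it reads every feature of every test point.

Urner, Ben-David and Shalev-Shwartz (2011) asked whether unlabeled examples can remove such costs. They let a slow classifier label a large unlabeled sample, and then fit a member of a class $H$ of fast classifiers to the result. They proved that this can save labels in learning $H$ properly. Two questions remain. Does their cluster assumption imply that a fast and accurate classifier exists at all? And can a supervised learner be just as fast, if it may output any predictor it likes?

We answer both questions, measuring prediction time by the number of coordinates of the test point that are read. This is the running time of a decision tree, and a lower bound on the running time of any sequential predictor.

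There is a good reason to expect no general speed-up. Take two clusters of diameter at most $\lambda$, with all distances between them greater than $\lambda$. One labeled point from each makes NN perfect. But the two distances that NN compares may be arbitrarily close, so no sample of coordinates can reproduce the comparison. Nevertheless, the following hold for constant normalized margin and constant accuracy.

- **Every task that NN learns can be sped up.** A parameter $\alpha$ characterizes the distribution-free label complexity of NN. With $O(\alpha)$ labels and enough unlabeled data, one can learn a decision tree of depth $\tilde O(\sqrt{d\log\alpha})$ (Theorem 4).
- **Clusters need only polynomially many unlabeled examples.** For $N$ clusters, $\mathrm{poly}(N,d)$ unlabeled examples give a predictor that reads $O(\sqrt d\log(Nd))$ coordinates (Theorem 8).
- **The unlabeled data are necessary, and the speed-up is quadratic** (Theorems 10 and 11).

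For two clusters the worst case is as follows.

| Training data | Coordinates read |
|---|---|
| $n<d/2$ labels, no unlabeled data | at least $d-n-1$ |
| $O(1)$ labels, $\mathrm{poly}(d)$ unlabeled examples | $O(\sqrt d\log d)$ |
| $\mathrm{poly}(d)$ examples, even all labeled | $\Omega(\sqrt{d/\log d})$ |

### 1.1. Related work

Most SSL theory concerns accuracy (Ben-David et al., 2008; Göpfert et al., 2019). The use of unlabeled data to compile a slow model into a fast one appears in Bucila et al. (2006) and Liang et al. (2008). We take the two-stage paradigm, its error decomposition and the probabilistic Lipschitzness condition from Urner et al. (2011).

A second line of work speeds up NN itself. Gottlieb et al. (2014) reduce the number of stored points using nets at the scale of the margin, and our $\alpha$ is a local version of the size of such a net. Herold et al. (2025) find $(1+\eta)$-approximate nearest neighbors among $n$ points while reading $\tilde O(n/\mathrm{poly}(\eta))$ coordinates. This gives correct labels when the competing distances differ by a factor $1+\eta$, and we assume no such gap. Khanna et al. (2026) learn search trees from sample queries, aiming to compete with the best tree in a given class.

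Closest to our lower bounds is the work of Brown et al. (2021) and Feldman et al. (2025). For particular product distributions, they show that learners with few examples must memorize much more than learners with many. The proof of Theorem 11 adapts the biased Boolean distribution of Feldman et al. Our upper bounds hold for all distributions that satisfy the geometric assumption.

The proofs use the variance identity behind Jung's theorem and the bound of Welch (1974). The idea that revealing a few coordinates forces a mean to move is familiar from stochastic localization (Eldan, 2013). Related square-root phenomena appear in Babai et al. (1986) and Barak et al. (2017).

### 1.2. Outline of the paper

Section 2 describes the algorithm and the ideas behind its two versions. Section 3 gives the definitions, the two upper bounds and the lower bounds, with proofs. Section 4 states the limitations.

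## 2. The algorithmic paradigm

Both of our learners take the following steps.

1. Label the unlabeled sample by the NN rule of the labeled sample.
2. Choose $q$ coordinates at random, and let $H$ be a class of functions of these coordinates.
3. Output a member of $H$ with the fewest disagreements on the newly labeled sample.

The work lies in showing that $H$ contains an accurate classifier when $q$ is about $\sqrt d$.

### 2.1. SSL using a lookup table

Here $H$ contains all functions of the rounded coordinates. Let $r(x)$ be the distance from $x$ to the other class. The proof locates the test point just well enough, and the critical squared distance is $r(x)^2/2$.

If NN learns from few labels, then about $(\log\alpha)/g$ coordinates bring us within $g$ of this value. Another $gd$ coordinates bring us $g$ below it. Below the critical value, the two classes are linearly separable with margin about $\sqrt g$, and $1/g$ more coordinates decide the label. Balancing these costs gives $\sqrt{d\log\alpha}$.

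### 2.2. SSL using cubic polynomials

A table needs exponentially many examples. Under the cluster assumption a much smaller class suffices. Every pair of points from two opposite clusters gives a correct linear classifier for those clusters. Either some average of these classifiers can be estimated from $\sqrt d$ coordinates, or adding their cubes produces a statistic that can.

## 3. Formal presentation of the results

Let $d\ge2$ and $0<\epsilon\le1/4$. We use the normalized inner product $\langle x,x'\rangle=\frac1d\sum_i x_ix_i'$ and its norm, so the unit cube has diameter 1.

A *task* consists of a set $X\subseteq[0,1]^d$, a distribution $D$ on $X$, and a non-constant labeling $f:X\to\{\pm1\}$. All sets and functions are assumed measurable. Write $\mathrm{Err}(h)=D(h\ne f)$ and $\mathrm{opt}_H=\inf_{h\in H}\mathrm{Err}(h)$.

An *enemy* of $x\in X$ is a point of $X$ with the other label, and $r(x)$ is the infimum of the distances from $x$ to its enemies. Fix $\lambda\in(0,1)$ and let
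$$X_\lambda=\{x\in X:\ \|x-z\|>\lambda\text{ for every enemy } z \text{ of } x\},\qquad \phi=1-D(X_\lambda).$$
We assume $\phi<1$. Probabilistic Lipschitzness is an upper bound on $\phi$ as a function of $\lambda$.

**Definition 1.** A point $x'\in X$ *protects* $x$ if $\|x-x'\|<\|x-z\|$ for every enemy $z$ of $x$. A set is *scattered* if none of its members protects another. We let $\alpha$ be the largest size of a scattered subset of $X_\lambda$.

Every point protects itself. If $x'$ protects $x$, then $\|x-x'\|\le r(x)$. Points of a scattered subset of $X_\lambda$ are more than $\lambda$ apart, so $\alpha$ is at most the $\lambda$-packing number of $X_\lambda$. In particular, $\alpha\le N$ if $X_\lambda$ is a union of $N$ sets of diameter at most $\lambda$.

**Lemma 2.** *With $m$ labels, NN has expected error at most $\phi+\alpha/(m+1)$. Conversely, if $X_\lambda=X$ and $\alpha\ge3$, there is a marginal on $X$ under which NN with $\lceil\alpha/2\rceil$ labels and adverse tie-breaking has expected error at least $1/16$.*

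*Proof.* Draw $m+1$ points. Those that lie in $X_\lambda$ and are protected by no other draw are distinct and form a scattered set. So the last draw is among them with probability at most $\alpha/(m+1)$. NN labels a protected point correctly.

For the converse, take a scattered set $x_1,\dots,x_s$ with a common label, where $s=\lceil\alpha/2\rceil$. Each $x_j$ has an enemy $z_j$ at least as close to it as any other $x_i$. Sample uniformly from the list $x_1,z_1,\dots,x_s,z_s$. NN errs at $x_j$ if $z_j$ is drawn and $x_j$ is not. This has probability at least $(1-\frac1{2s})^s-(1-\frac1s)^s\ge\frac12-\frac1e>\frac18$. □

The next lemma is the error decomposition of Urner et al. (2011), stated in expectation.

**Lemma 3.** *Let $H$ be a random class, independent of the data, with VC dimension at most $V$ and $\mathbb E\,\mathrm{opt}_H\le\phi+\epsilon$. With $\lceil\alpha/\epsilon\rceil$ labels and $O(V/\epsilon^2)$ unlabeled examples, the paradigm has expected error at most $3\phi+4\epsilon$.*

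*Proof.* Let $\psi$ be the NN classifier. The expected uniform deviation over $H$ on $u$ examples is $O(\sqrt{V/u})$ (Boucheron et al., 2005). So in expectation, the output's disagreement with $\psi$ is within $\epsilon$ of the least in $H$. Two triangle inequalities bound its expected error by $\mathbb E\,\mathrm{opt}_H+2\,\mathbb E\,\mathrm{Err}(\psi)+\epsilon$. Now apply Lemma 2. □

A *probe* is a uniformly random index $i$ together with an independent uniform offset $U\in[0,1)$. Its value on $x$ is $\lfloor dx_i+U\rfloor/d$. Given $i$, this is an unbiased estimate of $x_i$ that lies in $\{0,1/d,\dots,1\}$ and is within $1/d$ of $x_i$. The learner draws its probes once, so its output is a deterministic classifier.

Take $T$ independent probes with indices $i_j$ and values $v_j$. The *sketch* of length $T$ is $\hat x=\frac dT\sum_j v_je_{i_j}$, where the $e_i$ are the standard basis vectors. For every vector $w$,
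$$\mathbb E\langle\hat x,w\rangle=\langle x,w\rangle,\qquad \mathrm{Var}\langle\hat x,w\rangle\le\|w\|^2/T.\tag{1}$$

In both upper bounds, $C$ is a large absolute constant. We assume $q<d$, since otherwise NN itself reads at most $q$ coordinates.

### 3.1. SSL whenever nearest neighbor learns

**Theorem 4.** *Let*
$$q=\Big\lceil\frac C\lambda\sqrt{d\ln(\alpha d)}\;\ln\frac d\epsilon\Big\rceil,$$
*and let $H$ be the class of all functions of the values of $q$ independent probes. For every task with parameters $\lambda,\phi,\alpha$, we have $\mathbb E\,\mathrm{opt}_H\le\phi+\epsilon$. Hence $\lceil\alpha/\epsilon\rceil$ labels and $O((d+1)^q/\epsilon^2)$ unlabeled examples suffice to learn a decision tree of depth $q$ with expected error at most $3\phi+4\epsilon$.*

The main tool finds a direction correlated with the test point. It needs only a small fraction of pairs to be correlated, and in our application its cost is logarithmic in the inverse of that fraction.

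**Lemma 5.** *There is an absolute constant $C_0\ge1$ with the following property. Let $V\subseteq[0,1]^d$ be finite and nonempty, $c\in[0,1]^d$, $s\in(0,1]$ and $k\ge2$. Suppose that*
$$\mathbb E\langle x-c,x'-c\rangle^k\ge s^k$$
*whenever $x,x'$ are i.i.d. from a distribution on $V$. Let $T=\lceil C_0/s\rceil$. There is a randomized rule that maps $k$ independent sketches of length $T$ to a unit vector $\theta$ such that, for every input $x\in V$,*
$$\Pr\big[\langle\theta,x-c\rangle\ge T^{-1/2}\big]\ge\frac1{2\ln(T+2)}.$$

*Proof.* Let $W$ be the point of least norm in the convex hull of the tensors $(x-c)^{\otimes k}$, $x\in V$. By assumption $\|W\|^2\ge s^k$. Define the multilinear form
$$F(y_1,\dots,y_k)=\langle W,y_1\otimes\dots\otimes y_k\rangle/\|W\|.$$
Fix $x\in V$ and put $v=x-c$. Minimality of $W$ gives $F(v,\dots,v)\ge\|W\|\ge s^{k/2}$.

Let $G_1,\dots,G_k$ be independent standard Gaussian vectors for our inner product, and let $Y_j=\sqrt T(\hat x_j-c)+G_j$. For a fixed unit vector $\theta$, put $b=\sqrt T\langle\theta,v\rangle$. We claim that, for an absolute constant $K$,
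$$\ln(1+|b|)-K\le\mathbb E\ln|\langle\theta,Y_j\rangle|\le\tfrac12\ln(2+b^2),\qquad \mathbb E\ln|\langle\theta,G_j\rangle|\ge-K.\tag{2}$$

By (1), $\langle\theta,Y_j\rangle=b+\xi+\gamma$, where $\mathbb E\xi=0$, $\mathbb E\xi^2\le1$, and $\gamma$ is an independent standard normal. Jensen's inequality gives the upper bound. The function $a\mapsto\mathbb E\ln|a+\gamma|-\ln(1+|a|)$ is continuous and tends to 0 at infinity, so it is bounded. The lower bounds follow from this, from $1+|b|\le(1+|b+\xi|)(1+|\xi|)$, and from $\mathbb E\ln(1+|\xi|)\le\ln2$.

Now consider the hybrids
$$\Lambda_j=\mathbb E\ln|F(Y_1,\dots,Y_j,G_{j+1},\dots,G_k)|.$$
They are finite: the sketches take finitely many values, and given the sketches, $F$ is a nonzero polynomial in Gaussians.

Since $\mathbb EF(G_1,\dots,G_k)^2=1$, we have $\Lambda_0\le0$. Replace each $Y_j$ by $\sqrt Tv$ in turn, using linearity and the first inequality of (2). This gives
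$$\Lambda_k\ge\ln F(\sqrt Tv,\dots,\sqrt Tv)-Kk\ge\tfrac k2\ln(Ts)-Kk.$$

Let $\theta_j$ be the unit vector in the direction of the linear functional
$$y\mapsto F(Y_1,\dots,Y_{j-1},y,G_{j+1},\dots,G_k).$$
It can be computed from the sketches and the Gaussians, and it is independent of $(Y_j,G_j)$. By (2),
$$\Lambda_j-\Lambda_{j-1}\le\tfrac12\,\mathbb E\ln\big(2+T\langle\theta_j,v\rangle^2\big)+K.$$
Sum over $j$ and take $C_0=3e^{4K+1}$. For a uniformly random $j$ we get
$$\mathbb E\ln\big(2+T\langle\theta_j,v\rangle^2\big)\ge\ln(Ts)-4K\ge1+\ln3.$$
The logarithm on the left never exceeds $\ln(T+2)$, and it is below $\ln 3$ unless $|\langle\theta_j,v\rangle|\ge T^{-1/2}$. So this last event has probability at least $1/\ln(T+2)$. Output $\theta_j$ with a random sign. □

Define the *excess* of $x$ relative to a center $c$ by
$$\mathrm{ex}(x,c)=\|x-c\|^2-r(x)^2/2.$$

**Lemma 6.** *Let $A$ be a finite set of positive points with $\mathrm{ex}(\cdot,c)\le-g$, and $B$ a finite set of negative points with $\mathrm{ex}(\cdot,c')\le-g$. Their convex hulls are at distance at least $\sqrt{2g}$.*

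*Proof.* Let $a\in A$ and $b\in B$ be independent, with arbitrary distributions. A mean minimizes the expected squared distance, so
$$\|\mathbb Ea-\mathbb Eb\|^2\ge\mathbb E\|a-b\|^2-\mathbb E\|a-c\|^2-\mathbb E\|b-c'\|^2.$$
Since $\|a-b\|^2\ge(r(a)^2+r(b)^2)/2$, the right side is at least $2g$. □

*Proof of Theorem 4.* Fix a finite set $Z\subseteq X_\lambda$. We construct a randomized procedure that knows $Z$, $f$ and $r$, uses at most $q$ probes, and labels each $x\in Z$ correctly with probability at least $1-\epsilon$.

Let $\ell=\ln(d/\epsilon)$, let $k$ be the least even integer with $2^k\ge(\alpha d)^2$, and put
$$g=\lambda\ell\sqrt{k/d}.$$
For large $C$, the assumption $q<d$ gives $g\le\lambda^2/48$. Equivalently $\lambda\ge48\ell\sqrt{k/d}$, and therefore $g\ge96\ell^2/d$.

The procedure keeps a growing list of centers in $[0,1]^d$, initially $\{0\}$. Each step uses fresh probes, which are shared by all centers.

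*Phase 1: reaching excess at most $g$.* Let $\kappa=1/(16C_0)$ and $s_j=(1-\kappa)^j$. We run one round for each $j\ge0$ with $s_j>g$, so there are $J=O(\ln d)$ rounds. We maintain that, at the start of round $j$, some listed center has $\mathrm{ex}(x,c)\le s_j$. This holds for $j=0$.

For a listed center $c$, let $V_c=\{z\in Z:\mathrm{ex}(z,c)>s_j/2\}$. If $V_c$ is nonempty, we claim that it satisfies the assumption of Lemma 5 with $s=s_j/8$.

Draw $\alpha d+1$ i.i.d. points from any distribution on $V_c$. Some $\alpha+1$ of the draws have values of $r^2$ in a common interval of length $1/d$. One of these draws protects another. For that pair $z,z'$ we have $\|z-z'\|^2\le\max(r(z)^2,r(z')^2)$, and hence
$$2\langle z-c,z'-c\rangle=\|z-c\|^2+\|z'-c\|^2-\|z-z'\|^2\ge s_j-\frac1{2d}\ge\frac{s_j}2.$$
By a union bound over pairs, two independent draws satisfy this with probability at least $(\alpha d)^{-2}\ge2^{-k}$. Since $k$ is even, the claim follows.

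Apply Lemma 5 to $V_c$ in $R$ independent trials. For each resulting $\theta$, add to the list the projection of $c+\theta/\sqrt T$ onto the cube. Here $T\le16C_0/s_j=O(d)$.

Suppose $\mathrm{ex}(x,c)\le s_j$. If $x\notin V_c$, then $c$ itself has excess at most $s_j/2\le s_{j+1}$. If $x\in V_c$, then a successful trial gives
$$\|x-c-\theta/\sqrt T\|^2\le\|x-c\|^2-1/T\le\|x-c\|^2-\kappa s_j.$$
Projection does not increase the distance to $x$, so the new center has excess at most $s_{j+1}$. With $R=O(\ell^2)$, all rounds succeed with probability at least $1-\epsilon/3$. The number of probes is $\sum_jO(Rk/s_j)=O(\ell^2k/g)$.

*Phase 2: reaching excess at most $-g$.* Make $T'=\lceil48gd/\lambda^2\rceil\le d$ probes. For each listed center, add a copy in which each probed coordinate is replaced by one of its probe values.

Suppose $-g<\mathrm{ex}(x,c)\le g$. Then $\|x-c\|^2\ge\lambda^2/2-g\ge\lambda^2/4$. Each coordinate is probed with probability at least $T'/(2d)$. So the sum
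$$S=\sum_{i\text{ probed}}(x_i-c_i)^2$$
has mean at least $T'\lambda^2/8\ge6gd$.

The indicators of being probed are negatively associated, so the Chernoff bound applies (Dubhashi and Ranjan, 1998). It gives $\Pr[S<3gd]\le e^{-3gd/4}\le\epsilon/3$. When $S\ge3gd$, the copy has excess at most $g-3g+d^{-2}\le-g$.

*Phase 3: deciding the label.* The list has at most $2(R+1)^J=e^{O(\ell^2)}$ centers. A *candidate* is a nonempty set of the form
$$\{z\in Z:\ f(z)=y,\ \mathrm{ex}(z,c)\le-g\},$$
where $c$ is listed and $y=\pm1$. If the first two phases succeeded, some candidate contains $x$.

By Lemma 6, any two candidates with opposite labels are separated by a hyperplane with margin $\sqrt{g/2}$. Suppose $x$ lies in one of them. By (1) and Chebyshev's inequality, a sketch of length $\lceil8/g\rceil$ falls on the correct side with probability at least $3/4$.

Decide each such match by the majority of $O(\ell^2)$ sketches. Output the label of a candidate that wins all its matches, or an arbitrary label if there is none. With probability at least $1-\epsilon/3$, the candidate containing $x$ wins all its matches. Then no candidate of the other label does, and the output is correct.

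The three phases use $O(\ell^2k/g+gd/\lambda^2)=O(\ell\sqrt{dk}/\lambda)\le q$ probes, as required.

Finally, let $Z$ be an i.i.d. sample from $D$ conditioned on $X_\lambda$. Once the probes and the other coins are fixed, the procedure is a member of $H$. So the least empirical error in $H$ has expectation at most $\epsilon$. Since $|H|\le2^{(d+1)^q}$, letting the sample size tend to infinity gives $\mathbb E\,\mathrm{opt}_H\le\phi+\epsilon$. Lemma 3 completes the proof. □

**Remark 7.** The factor $\sqrt d$ is necessary for random coordinates, even when the task is known. Let $d=s^2$ with $s$ odd. Give label $y$ to the point with coordinates $(1+yv_iv_j)/2$, for uniform $y$ and uniform $v\in\{\pm1\}^s$. Since $(\sum_i v_iv_i')^2>0$, squared distances are below $1/2$ within a class and above $1/2$ between classes.

View $q$ random coordinates as edges of a multigraph on $s$ vertices. The expected number of cycles, including loops, is at most $\sum_{j\ge1}(2q/s)^j$. This is at most $1/4$ when $q\le s/10$. On a forest the observed values are independent of $y$, so the error is at least $3/8$.

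The power of $1/\lambda$ cannot be lowered either. The standard basis vectors with balanced labels have $\alpha\le d$ and $\lambda=d^{-1/2}$, and classifying them requires reading $\Omega(d)$ coordinates.

### 3.2. SSL with polynomially many unlabeled examples

We now assume that $X_\lambda$ is partitioned into $N$ *cells* of diameter at most $\lambda$. Each cell has a single label. The learner knows $N$ and $\lambda$, but not the cells.

**Theorem 8.** *Let $q=\lceil C\lambda^{-2}\sqrt d\,\ln(Nd/\epsilon)\rceil$. With $\lceil N/\epsilon\rceil$ labels and $\mathrm{poly}(N,d,1/\epsilon)$ unlabeled examples, the paradigm learns a classifier that reads $q$ coordinates and has expected error at most $3\phi+4\epsilon$. The classifier has $\mathrm{poly}(N,d,\ln(1/\epsilon))$ parameters.*

Put $\tau=\lambda^2/\sqrt d$ and $T=\lceil C_1/\tau\rceil$, where $C_1=50000$. Fix a positive cell $A$ and a negative cell $B$.

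A *test* consists of a number $h>0$ and a polynomial $\hat p$ of degree at most 3 in three independent sketches of length $T$. Writing $p(x)=\mathbb E\hat p$, we require
$$f(x)p(x)\ge0,\qquad \mathrm{Var}\,\hat p\le\max(|p(x)|,h)^2/36\qquad\text{for all }x\in A\cup B.\tag{3}$$
The test *covers* $x$ if $|p(x)|\ge h$.

**Lemma 9.** *For all distributions $P$ on $A$ and $Q$ on $B$, some test has $P(\text{covered})+Q(\text{covered})\ge\tau^4/4$.*

*Proof.* For $z=(a,b)\in A\times B$, define $w_z=a-b$ and
$$L_z(x)=\tfrac12\big(\|x-b\|^2-\|x-a\|^2\big)=\langle x,w_z\rangle-\tfrac12\big(\|a\|^2-\|b\|^2\big).$$
On $A\cup B$, this affine function has sign $f(x)$ and absolute value at most $1/2$. Hence, for $z'=(a',b')$,
$$t(z,z'):=\langle w_z,w_{z'}\rangle=|L_z(a')|+|L_z(b')|\ge0.\tag{4}$$
Let $\pi=P\times Q$.

*Case 1: some distribution $\nu\le\tau^{-3}\pi$ has $\beta:=\|\mathbb E_\nu w_z\|^2\ge\tau$.* Take $\hat p=\mathbb E_\nu L_z(\hat x_1)$ and $h=\beta/4$. By (1), the variance is at most $\beta/T\le16h^2/C_1$, so (3) holds.

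By (4), $\mathbb E_{z'\sim\nu}(|p(a')|+|p(b')|)=\beta$. Since $|p|\le1/2$, the $\nu$-probabilities that $a'$ and $b'$ are covered sum to at least $2(\beta-2h)\ge\tau$. Their $\pi$-probabilities therefore sum to at least $\tau^4$.

*Case 2: there is no such $\nu$.* Let $\mu_j=\mathbb E\,t(z,z')^j$ for independent $z,z'\sim\pi$. The operator $\mathbb E\,w_z\otimes w_z$ acts on a $d$-dimensional space, has trace at least $\lambda^2$, and has squared Frobenius norm $\mu_2$. Thus $\mu_2\ge\lambda^4/d=\tau^2$. As $t\ge0$,
$$\beta:=\tau^2\mu_1+\mu_3\ge2\tau\mu_2\ge2\tau^3.$$
Take $h=\beta/16$ and
$$\hat p=\mathbb E_\pi\big[\tau^2L_z(\hat x_1)+L_z(\hat x_1)L_z(\hat x_2)L_z(\hat x_3)\big].$$
Then $p(x)=\mathbb E_\pi[\tau^2L_z(x)+L_z(x)^3]$ has the correct sign. By (4) and convexity of the cube,
$$\mathbb E_P|p|+\mathbb E_Q|p|\ge\tau^2\mu_1+\mu_3/4\ge\beta/4.$$
Since $|p|\le1$, the covered probabilities sum to at least $\beta/4-2h\ge\tau^3/4$.

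It remains to bound the variance at a fixed $x\in A\cup B$. For $j=1,2,3$, put
$$\gamma_j=\big\|\mathbb E_\pi L_z(x)^{3-j}w_z^{\otimes j}\big\|^2=\mathbb E\big[(L_z(x)L_{z'}(x))^{3-j}\,t(z,z')^j\big].$$
Expand each factor as $L_z(\hat x_i)=L_z(x)+\langle\hat x_i-x,w_z\rangle$. Terms involving different subsets of the three errors are uncorrelated. By (1), each error has covariance at most $I/T$. So the cubic part of $\hat p$ has variance at most
$$3\gamma_1/T+3\gamma_2/T^2+\gamma_3/T^3.$$
The linear part has variance at most $\tau^4\mu_1/T$.

We have $\gamma_3=\mu_3$. Because $t\ge0$, the Cauchy–Schwarz inequality gives $\gamma_2\le\sqrt{\gamma_1\gamma_3}$. Therefore
$$\mathrm{Var}\,\hat p\le\frac{2\tau^4\mu_1}T+\frac{9\gamma_1}T+\frac{5\mu_3}{T^3}\le\frac{9\tau\gamma_1+5\tau^3\beta}{C_1}.$$

Let $\sigma=\mathbb E_\pi L_z(x)^2$, and note that $|p(x)|\ge2\tau\sigma$.

- If $\sigma\ge\tau^3$, the distribution $L_z(x)^2\pi/\sigma$ is at most $\tau^{-3}\pi$. As Case 1 fails, $\gamma_1\le\tau\sigma^2$.
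- If $\sigma<\tau^3$, then $\gamma_1\le\sigma^2\le\tau^6$.

Either way $\tau\gamma_1\le(p(x)^2+\beta^2)/4$. Also $\tau^3\beta\le\beta^2/2$. So the variance is at most $5(p(x)^2+256h^2)/C_1$, which gives (3). □

*Proof of Theorem 8.* To run a test, take the median of an odd number $R$ of independent copies of $\hat p$. Output its sign if its absolute value is at least $h/2$, and abstain otherwise.

Let $x\in A\cup B$. By (3) and the inequalities of Chebyshev and Hoeffding, the median is within $\max(|p(x)|,h)/3$ of $p(x)$ except with probability $e^{-R/8}$. When it is, the test does not give the wrong label, and it gives the right label if it covers $x$.

For each pair of opposite cells, apply Lemma 9 repeatedly to the conditional distributions on their uncovered parts. Each application multiplies one of the two uncovered masses by at most $1-\tau^4/8$. After $M=O(\tau^{-4}\ln(N/\epsilon))$ tests, one of the cells has uncovered mass at most $\epsilon/(2N^2)$. Call that uncovered part *exceptional*.

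The match between the two cells is decided by the first test that does not abstain. If all abstain, the cell with the exceptional part loses. The classifier outputs the label of the first cell that wins all its matches, or $+1$ if there is none. All tests use the same $3R$ sketches.

The exceptional parts have total mass at most $\epsilon/2$. Any other point of $X_\lambda$ is labeled correctly except with probability $NMe^{-R/8}$. Since $q<d$ implies $\tau>1/d$, this is at most $\epsilon/2$ for some $R=O(\ln(Nd/\epsilon))$. The number of probes is $3RT\le q$.

Let $H$ consist of all classifiers of this shape, built from arbitrary cubic polynomials in the $q$ probe values. We have shown that $\mathbb E\,\mathrm{opt}_H\le\phi+\epsilon$.

Rescale each test so that $h=2$. A member of $H$ is then determined by $N+N^2$ bits, for the cell labels and default outcomes, and by at most $2N^2MR$ comparisons of a cubic polynomial with $\pm1$. By Sauer's lemma, $H$ induces at most $2^{N+N^2}(en)^{2N^2MR(q+1)^3}$ labelings on $n$ points. Its VC dimension is therefore polynomial, and Lemma 3 applies with $\alpha\le N$. □

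### 3.3. Lower bounds for arbitrary learners

A *two-cluster task* has two classes of diameter at most $\lambda$, with all distances between them greater than $\lambda$. Thus $\phi=0$ and $\alpha\le N=2$.

The learner now receives $n$ examples, all labeled. This only strengthens it compared with an SSL learner that has $n$ examples in total. Its predictor may be randomized, may use unlimited time and memory, and reads at most $q$ coordinates, exactly and adaptively.

**Theorem 10.** *Let $n\le(d-1)/2$. A learner with expected error at most $1/5$ on every two-cluster task with $\lambda=\sqrt2/8$ must have $q\ge d-n-1$.*

*Proof.* Draw an orthonormal basis $u_0,\dots,u_{d-1}$ from the Haar measure, conditioned on all entries being below 2 in absolute value. This event is open and contains the discrete cosine basis, whose entries are at most $\sqrt2$ in absolute value in our normalization. So it has positive probability.

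For $\eta\in(0,1]$, let $D$ be uniform on the points
$$x_{j,y}=\tfrac12\mathbf 1+\tfrac y8(u_j+\eta u_0),\qquad1\le j\le d-1,\quad y=\pm1,$$
where $x_{j,y}$ has label $y$. These points lie in the cube. Squared distances are $2/64$ within a class and at least $(2+4\eta^2)/64$ between classes. So this is a two-cluster task.

Suppose $q\le d-n-2$. With probability at least $1/2$, the index $j$ of the test point does not occur in the sample. Fix such indices, the sample labels, and all coins. Condition also on the set $\mathcal U$ consisting of $u_0$ and the basis vectors that occur in the sample. The predictor is now fixed. The vector $u_j$ has an even density on the unit sphere of $\mathcal U^\perp$, and $\dim\mathcal U^\perp\ge d-n-1>q$.

Let $I$ be a set of at most $q$ coordinates. Almost surely, restriction to $I$ maps $\mathcal U^\perp$ onto $\mathbb R^I$ with a nontrivial kernel. Hence $(u_j)_I$ has an even density on $\mathbb R^I$.

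Under label $y$, the restriction of $8(x_{j,y}-\frac12\mathbf 1)$ to $I$ has this density translated by $y\eta(u_0)_I$. Translation is continuous in $L^1$. So the total variation distance $\Delta_I$ between these two laws tends to 0 with $\eta$.

The event that the predictor reads exactly the set $I$ and answers $+1$ depends only on the coordinates in $I$. So its probabilities of answering $+1$ under the two labels differ by at most $\min(1,\sum_I\Delta_I)$. This bound does not depend on the learner, and its expectation tends to 0 by dominated convergence. The expected error is thus at least $1/4-o(1)$ as $\eta\to0$, and it exceeds $1/5$ on some task. □

The next bound uses only binary features, and it applies to large samples as well.

**Theorem 11.** *There is an absolute constant $c>0$ such that the following holds for $2\le n\le e^{cd}$. A learner with expected error at most $1/5$ on every two-cluster task in $\{0,1\}^d$ with $\lambda=1/\sqrt2$ must have*
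$$q\ge c\left(\sqrt{\frac d{\ln n}}+\frac d{n\ln n\,\ln d}\right).$$

*Proof.* Let $M=100(n+1)^2$ and $\rho=(8\ln(100M^2)/d)^{1/4}$. For small $c$ we have $\rho\le1/2$. Draw $s\in\{\pm1\}^d$ uniformly. Given $s$, draw $z_1,\dots,z_M\in\{\pm1\}^d$ with independent coordinates of mean $\rho s_i$. Let $D$ be uniform on the points $(\mathbf 1+yz_j)/2$, labeled by $y$.

By Hoeffding's inequality and a union bound, with probability at least $0.99$ all inner products $\langle z_j,z_{j'}\rangle$ are at least $\rho^2/2$. Squared distances are then at most $\frac12-\frac{\rho^2}4$ within a class and at least $\frac12+\frac{\rho^2}4$ between classes. So we have a two-cluster task.

The $n$ examples and the test point have distinct indices with probability at least $0.99$. Given distinct indices, they follow the *product model*, in which each example uses a fresh vector $z$. So the learner's error in the product model is at most $0.21/0.99<0.22$.

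In that model, let $S_i$ be the sum of the $i$th coordinates of the $n$ training vectors $z$. Given the sample, the $s_i$ are independent with means $b_i=\tanh(S_i\,\mathrm{artanh}\,\rho)$. With probability at least $0.99$, all $|S_i|\le n\rho+\sqrt{2n\ln(200d)}$. On this event,
$$\max_ib_i^2\le B:=O\big(\min(1,n\rho^2\ln d)\big).$$

Given the sample and the test label $y$, the coordinates of $2x-\mathbf 1$ are independent with means $y\rho b_i$. The Kullback–Leibler divergence between the two laws of coordinate $i$ is at most $3\rho^2b_i^2$. By the chain rule, the divergence between the two laws of the predictor's transcript is at most $3q\rho^2B$.

If this were at most $1/2$, Pinsker's inequality would give error at least $0.99/4>0.22$. Hence $q\ge1/(6\rho^2B)$. Substituting $\rho^4=\Theta(\ln n/d)$ proves the claim. □

**Remark 12.** On the tasks in this proof, the variance identity used in Lemma 6 puts the convex hulls of the two classes at squared distance at least $\rho^2/2$. By (1), some linear classifier with $O(\sqrt d/\epsilon)$ nonzero weights has error at most $\epsilon$. By Lemma 3 it can be matched up to $O(\epsilon)$ with $O(1/\epsilon)$ labels. So on these tasks, for constant $\epsilon$, SSL achieves $O(\sqrt d)$ total running time and words of memory.

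Theorems 8, 10 and 11 together determine the value of unlabeled data for this problem.

**Corollary 13.** *Consider two-cluster tasks with a known $\lambda\ge\sqrt2/8$, target error $1/5$, and a sufficiently large constant number of labels. Without unlabeled data, the optimal worst-case number of coordinates read is $d-O(1)$. With a sufficiently large polynomial number of unlabeled examples, it is $\sqrt d$ up to logarithmic factors.*

## 4. Limitations

The tree of Theorem 4 runs in $O(q)$ steps, but its size and its unlabeled sample are exponential in $q\ln d$. The classifier of Theorem 8 has polynomial size and reads few coordinates, but it performs polynomially many arithmetic operations on them. We make no claim about training time.

Two questions remain open. The first is whether polynomially many unlabeled examples suffice under the weaker assumption of Theorem 4. The second is whether adaptively chosen coordinates can improve the exponent $1/2$ at constant margin when unlabeled data are unlimited. Remark 7 excludes this for random coordinates, and Theorem 11 excludes it for samples of size $\exp(d^{o(1)})$.
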